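# Surrogate-Assisted CATE Estimation with Tied Covariates: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The SA-learner estimates the conditional average treatment effect (CATE) when outcomes are missing at random given a surrogate, and it needs consistent nuisance estimates. With complete data, no nuisance estimate is needed once two subjects share a covariate value. We ask how many must share one when missingness depends on a surrogate with $k\ge2$ levels. The answer is exactly $2k+2$. We then determine the minimax rate for a constant or Hölder CATE when $n$ subjects fall into $J$ strata. Suppose the effect is constant, $J\asymp n$, and the outcome and missingness models have errors $r_\mu$ and $r_\rho$. Then the rate is
$$n^{-1/2}\vee n^{-1/(2k)}(r_\mu r_\rho)^{1-1/k}.$$
This improves on the doubly robust product whenever that product exceeds the oracle rate. It tends to zero even when every nuisance model is wrong. A weighted pseudo-outcome regression attains it.

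## 1 Introduction

Surrogate outcomes are post-treatment measurements that remain available when the primary outcome is lost. The SA-learner (Anonymous) uses them to estimate the CATE through four nuisance functions. These are two outcome regressions $\mu,\nu$, the observation probability $\rho$, and the propensity score $\pi$. Its stated error bound is
$$\text{oracle rate}+r_\mu r_\rho+r_\nu r_\pi ,\tag{1}$$
where $r_f$ is the sup-norm error in estimating $f$.

Often the covariate is a site, a family or a combination of diagnostic codes, with only a few subjects per value. The nuisance functions then cannot be learned, but subjects can be compared within a stratum. With complete data, the difference between a treated and a control subject from one stratum is unbiased for its CATE. Such ties remove the product $r_\nu r_\pi$. Do they also remove $r_\mu r_\rho$?

The two products look alike in (1), but we show that they behave differently. Our contributions are as follows.

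- **Identification.** With unrestricted stratum-specific nuisances, a common effect is identified from groups of size $m$ if and only if $m\ge 2k+2$. One binary surrogate raises the required size from two to six.
- **A learner.** We impute outcomes within strata and discount each stratum geometrically in its number of treatment–surrogate cells without a label. Neither $\pi$ nor $\nu$ is modeled.
- **Matching lower bounds.** The learner is minimax optimal up to constants. For $J\lesssim n$ this holds at every polynomial level of nuisance accuracy, even in a randomized trial. Without nuisance estimates it also holds for $J\gg n$.

## 2 Related Works

### 2.1 Sparse strata

Our setting is an incidental parameter problem (Neyman & Scott, 1948). Within-stratum comparisons go back to Mantel & Haenszel (1959), and Greenland & Robins (1985) treat a common risk difference. Bonhomme (2012) gives a general method for finding moment conditions free of fixed effects. Arkhangelsky & Imbens (2024) study treatment effects in grouped data.

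The closest work is Zeng et al. (2024), on complete data with $J$ covariate categories. Under effect homogeneity they attain mean squared error $1/n+J/n^2$. We show that this rate is unattainable under surrogate-dependent missingness once $J$ is polynomially larger than $\sqrt n$, and we find the rate that replaces it.

### 2.2 Surrogates and double robustness

Kallus & Mao (2024) give the efficiency theory for average effects in the model of the SA-learner. Our pseudo-outcome uses the augmentation of Robins et al. (1994). Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) prove that product rates are optimal when only the accuracy of the nuisance estimates is known. Their treatment effect and covariance constructions use continuous covariates, so ties do not occur. We adopt their minimax formulation. Using several subjects at once to reduce bias is also the idea behind higher-order influence functions (Robins et al., 2008).

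### 2.3 Minimax CATE estimation

Gao & Han (2020), Kennedy et al. (2024), Hou & Li (2026) and Liu & Neykov (2026) study complete data with smooth nuisances. We assume no nuisance smoothness. Our lower bounds use moment matching (Lepski et al., 1999; Wu & Yang, 2016) and the second-moment method for mixtures (Ingster & Suslina, 2003). The added difficulty is that every stratum must have exactly its prescribed effect.

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters in Assumptions 1 and 2, including $k$, but not on $n$.

## 3 Problem Formulation

A subject has covariate $X$, treatment $A\in\{0,1\}$, surrogate $S$ and outcome $Y$. The outcome is recorded only when $R=1$. Define
$$\pi(x)=\mathbb P(A=1\mid x),\qquad p(s\mid x,a)=\mathbb P(S=s\mid x,a),$$
$$\rho(x,a,s)=\mathbb P(R=1\mid x,a,s),\qquad \mu(x,a,s)=\mathbb E[Y\mid x,a,s,R=1].$$

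**Assumption 1.**
*(a) For $a=0,1$: $(S,Y)=(S(a),Y(a))$ when $A=a$; $Y(a)\perp A\mid X$; and $R\perp Y(a)\mid X,A,S(a)$.*
*(b) $c\le\pi\le1-c$ and $\rho\ge c$ for a fixed $c\in(0,1/4]$.*
*(c) $|Y|\le1$, and $S\in\{1,\dots,k\}$ for a fixed $k\ge2$.*

Parts (a) and (b) are the conditions used by the SA-learner. They identify the CATE $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ as
$$\tau(x)=\nu(x,1)-\nu(x,0),\qquad \nu(x,a)=\sum_s p(s\mid x,a)\mu(x,a,s).$$
We call a value of $X$ a *stratum* and a pair $j=(a,s)$ a *cell*.

We observe $n$ independent subjects. The covariate takes values in a regular grid $\mathcal X\subset[0,1]^d$ of $J$ points, each with probability at least $c/J$. Put $\lambda=n/J$. The model has three further ingredients.

1. **CATE class.** The function $\tau$ lies in the unit Hölder ball of order $\gamma>0$, restricted to $\mathcal X$. We write $\gamma=\infty$ and $d/\gamma=0$ for the class of constants in $[-1,1]$. In that case $\mathcal X$ can be any set of $J$ labels.
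2. **Pilot estimates.** We are given fixed functions $\bar\mu\in[-1,1]$ and $\bar\rho\in[c,1]$, for example trained on other data. They satisfy $\|\bar\mu-\mu\|_\infty\le r_\mu$ and $\|\bar\rho-\rho\|_\infty\le r_\rho$, with $r_\mu,r_\rho\in(0,1]$. Put $r=r_\mu r_\rho$. The choice $r=1$, $\bar\mu=0$, $\bar\rho=1/2$ imposes no restriction.
3. **Surrogate floor.** We have $p(s\mid x,a)\ge\underline p$. Assumption 1 alone corresponds to $\underline p=0$.

With $\|f\|^2=J^{-1}\sum_x f(x)^2$, the minimax risk is
$$\mathcal R_n=\sup_{\bar\mu,\bar\rho}\ \inf_{\hat\tau}\ \sup_{\mathbb P}\ \big(\mathbb E\|\hat\tau-\tau\|^2\big)^{1/2}.$$

To see why $k$ matters, write the CATE in terms of observable expectations within one stratum:
$$\tau=\sum_{a,s}(2a-1)\,\frac{\mathbb P(A=a,S=s)\;\mathbb E[RY\mathbf 1\{A=a,S=s\}]}{\mathbb P(A=a)\;\mathbb P(A=a,S=s,R=1)}.$$
A group of $m$ subjects gives unbiased estimates of polynomials of degree at most $m$ in such expectations. The expression above has $2k+2$ denominators to clear. When $k=1$, the two factors $\mathbb P(A=a)$ cancel and only two remain.

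## 4 Methods

### 4.1 How many tied subjects are needed?

Consider first groups of a fixed size $m$. Each group has an unrecorded covariate $X$ with an arbitrary distribution. Its members are conditionally i.i.d. and satisfy Assumption 1, and $\tau(X)$ equals a constant $\tau_0$.

**Proposition 1.** *The observed law of a group identifies $\tau_0$ throughout this model if and only if $m\ge2k+2$.*

If $\rho$ is known, or does not depend on $s$, then $m=2$ suffices, by inverse weighting or by comparing complete cases. The larger threshold therefore comes from the unknown dependence of missingness on the surrogate.

The identifying formula uses $2k$ *donors* to supply an outcome for every cell. Two *probes*, one per arm, then sample the surrogate law. If some cells are rare, few groups have donors for all of them. Our learner therefore also uses incomplete strata, with a smaller weight.

### 4.2 The donor-weighted learner

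**Algorithm 1.** The inputs are a discount $t\in[0,1]$ and a bandwidth $h$ with $1/h\in\mathbb N$.

**Step 1.** Draw independent $n_1,n_2\sim\mathrm{Poisson}(n/3)$. If $n_1+n_2>n$, return $0$. Otherwise, use the first $n_1$ subjects as donors and the next $n_2$ as probes.

**Step 2.** Let $\hat\mu(x,a,s)$ be the mean outcome of the donors with $R=1$ in that stratum and cell. If there are none, call the cell *empty* and use $\bar\mu(x,a,s)$. Let $D_x$ be the number of empty cells in stratum $x$.

**Step 3.** Give each probe the pseudo-outcome
$$\hat\mu(X,A,S)+\frac{R\,\{Y-\hat\mu(X,A,S)\}}{\bar\rho(X,A,S)}.$$
If stratum $x$ has probes in both arms, let $\zeta_x$ be their treated mean minus their control mean, and set
$$W_x=t^{D_x}\qquad(0^0=1).$$
Otherwise, set $W_x=\zeta_x=0$.

**Step 4.** Divide $[0,1]^d$ into cubes of side $h$, and each cube into $M^d$ equal subcubes $Q$. Here $M$ is a large constant depending on $(d,\gamma)$. Put $W_Q=\sum_{x\in Q}W_x$. On each cube, regress $\zeta_x$ on polynomials of degree $\lceil\gamma\rceil-1$, giving $x\in Q$ the weight $W_x/W_Q$. Use $0$ on a cube where some $W_Q=0$. Clip the result to $[-1,1]$.

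For a constant CATE, take $h=M=1$ and degree zero. Step 4 is then the clipped weighted mean $\sum_xW_x\zeta_x/\sum_xW_x$.

In the next result, Step 1 is run with an unlimited supply of subjects. This changes the algorithm only on an event of exponentially small probability.

**Proposition 2.** *For every stratum $x$,*
$$|\mathbb E\,W_x\{\zeta_x-\tau(x)\}|\lesssim \frac{rt}{\lambda}\,\mathbb EW_x,\qquad 
\mathbb E\,W_x\{\zeta_x-\tau(x)\}^2\lesssim\frac{\mathbb EW_x}{\lambda\vee1},$$
$$\mathbb EW_x\gtrsim(\lambda\wedge1)^4\{(\lambda\underline p+t)\wedge1\}^{2k-2}.$$

At $t=0$, the true CATE minimizes the population loss $\tau'\mapsto\sum_x\mathbb E\,W_x\{\zeta_x-\tau'(x)\}^2$, whatever the pilots are. At $t=1$, the bias bound is of product form. Intermediate values reduce the bias bound by the factor $t$, and reduce the guaranteed weight by a factor no smaller than $t^{2k-2}$.

## 5 Theory

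**Assumption 2.** *The parameters $d,\gamma$ are fixed, and:*
*(a) $J\asymp n^\kappa$ for a fixed $\kappa>d/(2\gamma+d)$;*
*(b) $r\asymp n^{-\kappa_1}$, and either $\underline p=0$ or $\underline p\asymp n^{-\kappa_2}$, for fixed $\kappa_1,\kappa_2\ge0$;*
*(c) $\underline p$ is at most a sufficiently small constant depending on $k$ and $\kappa$.*

Part (a) says that an oracle smoothing window contains many strata. Define
$$I(\varepsilon)=n\,\varepsilon^{2+d/\gamma}\,(\lambda\wedge1)^3\,\Big[\Big\{\lambda\Big(\underline p+\frac{\varepsilon}{r}\Big)\Big\}\wedge1\Big]^{2k-2},\qquad
\varepsilon_n=\sup\{\varepsilon\in(0,1]:I(\varepsilon)\le1\}.$$
The oracle rate is $\varepsilon_{\rm or}=n^{-1/(2+d/\gamma)}$. We always have $\varepsilon_n\ge\varepsilon_{\rm or}$.

**Theorem 1.** *Under Assumptions 1 and 2(a), Algorithm 1 with $t=(\lambda\varepsilon_n/r)\wedge1$ and $1/h=\lceil\varepsilon_n^{-1/\gamma}\rceil$ satisfies $\mathbb E\|\hat\tau-\tau\|^2\lesssim\varepsilon_n^2$, uniformly over the model and the pilots.*

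**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and either $\kappa\le1$ or $r=1$. Then $\mathcal R_n\asymp\varepsilon_n$. The lower bound holds when $X$ is known to be uniform. For $\kappa\le1$, it also holds when $\pi=1/2$ is known.*

Solving $I(\varepsilon)=1$ gives the answer to our question.

**Corollary 1.** *If in addition $\underline p=0$ and $\kappa\le1$, then*
$$\mathcal R_n\asymp\varepsilon_{\rm or}\ \vee\ \varepsilon_{\rm or}^{\theta}\Big(\frac{r_\mu r_\rho}{\lambda}\Big)^{1-\theta},\qquad \theta=\frac{2+d/\gamma}{2k+d/\gamma}.$$
*In particular, the oracle rate is attainable if and only if $r_\mu r_\rho\lesssim\lambda\,\varepsilon_{\rm or}$.*

Compare this with (1) when $\lambda\asymp1$. The product $r_\nu r_\pi$ has disappeared. The condition $r_\mu r_\rho\lesssim\varepsilon_{\rm or}$ remains necessary for the oracle rate. When it fails, the optimal error is a weighted geometric mean of the product and the oracle rate.

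Since $\theta\to0$ as $k\to\infty$, the polynomial improvement over $r_\mu r_\rho$ at $\lambda\asymp1$ is lost if the surrogate may take arbitrarily many values.

## 6 Examples

The following rates are consequences of Theorem 2. We report no simulations.

**Constant effect without pilots.** The table gives root mean squared errors, each capped at one. The first row is the upper bound of Zeng et al. (2024). The other two rows are minimax rates.

| Model | $J\lesssim\sqrt n$ | $\sqrt n\lesssim J\lesssim n$ | $J\gtrsim n$ |
|---|---|---|---|
| Complete data | $n^{-1/2}$ | $n^{-1/2}$ | $(J/n^2)^{1/2}$ |
| Surrogate, $\underline p\asymp1$ | $n^{-1/2}$ | $n^{-1/2}$ | $(J^{2k+1}/n^{2k+2})^{1/2}$ |
| Surrogate, $\underline p=0$ | $n^{-1/2}$ | $(J^{2k-2}/n^{2k-1})^{1/(2k)}$ | $(J^{2k+1}/n^{2k+2})^{1/(2k)}$ |

Uniform consistency is possible exactly when $\kappa<1+1/(2k+1)$. With complete data, $\kappa<2$ suffices.

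**Rare surrogate levels.** When $J\asymp n$, a constant floor on the surrogate probabilities changes the rate from $n^{-1/(2k)}$ to $n^{-1/2}$. Identification does not require such a floor. Without it, the rate is $n^{-1/4}$ for one binary surrogate, $n^{-1/8}$ for two, and $n^{-1/16}$ for three.

**Slow pilots.** Take a constant effect, $k=2$, $J\asymp n$, $\underline p=0$ and $r_\mu=r_\rho=n^{-1/8}$. The product in (1) is $n^{-1/4}$, while the minimax rate is $n^{-3/8}$.

## 7 Conclusion

Ties allow CATE estimation without any consistent nuisance estimate. When missingness depends on a surrogate, its number of levels determines both the required group size and the minimax exponent.

Our results assume exact ties and fixed $k$, and the tuning uses $\gamma$, $r$ and $\underline p$. We have not treated adaptation or logarithmic departures from the polynomial scalings. When $J\gg n$ and informative pilots are available, Theorem 1 still applies, but we do not claim that it is sharp.

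## References

Anonymous. SA-Learner: Surrogate-assisted meta-learner with missing outcomes. Manuscript under review.

D. Arkhangelsky and G. Imbens. Fixed effects and the generalized Mundlak estimator. arXiv:1807.02099, 2024 version.

S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

S. Bonhomme. Functional differencing. *Econometrica*, 2012.

Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 2020.

S. Greenland and J. Robins. Estimation of a common effect parameter from sparse follow-up data. *Biometrics*, 1985.

Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

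N. Kallus and X. Mao. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *JRSS B*, 2024.

E. Kennedy, S. Balakrishnan, J. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

N. Mantel and W. Haenszel. Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute*, 1959.

J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

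J. Robins, A. Rotnitzky and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A Appendix

### A.1 Proof of Proposition 2

Fix $x$ and suppress it. Take $t>0$, since the case $t=0$ follows by continuity. For a cell $j=(a,s)$, write $p_j=p(s\mid x,a)$.

The number $N_j$ of labeled donors is Poisson with mean $\lambda_j\ge c^3\lambda p_j/3$. The number $N'_a$ of probes in arm $a$ is Poisson with mean $\gtrsim\lambda$. The data from these $2k+2$ groups are independent. Hence
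$$\mathbb EW=\prod_a\mathbb P(N_a'\ge1)\prod_j(1-e^{-\lambda_j}+te^{-\lambda_j}).$$
Each factor of the second product is at least $t\vee(1-e^{-\lambda_j})$. Each arm has a cell with $p_j\ge1/k$, whose factor is $\gtrsim\lambda\wedge1$. This proves the third claim.

Let $\mathbb P^W$ have density $W/\mathbb EW$. Since $W$ is a product of functions of the separate counts, the groups remain independent under $\mathbb P^W$. Their conditional laws given the counts are unchanged. For $p_j>0$,
$$\mathbb P^W(N_j=0)\le\frac{t}{e^{\lambda_j}-1}\le\frac t{\lambda_j}.\tag{2}$$

Given the donors and the probe counts, $\zeta-\tau$ has variance $O(1/N_0'+1/N_1')$ and mean
$$B=\sum_{j=(a,s)}(2a-1)\,p_j(\hat\mu_j-\mu_j)(1-\rho_j/\bar\rho_j).$$
Given $N_j\ge1$, the $j$th term has mean zero. When $N_j=0$, its absolute value is at most $p_jr/c$. Thus (2) gives $|\mathbb E^WB|\lesssim rt/\lambda$, which is the first claim.

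If $N\sim\mathrm{Poisson}(\ell)$, then $\mathbb E[1/N\mid N\ge1]\le2/\ell$, using $1/N\le2/(N+1)$. Together with (2), this gives $\mathbb E^W(\hat\mu_j-\mu_j)^2\lesssim1/\lambda_j$. Therefore
$$\mathbb E^W(\zeta-\tau)^2\lesssim\frac1\lambda+\sum_{j:p_j>0}\frac{p_j^2}{\lambda_j}\lesssim\frac1\lambda.$$
Since $\zeta-\tau$ is also bounded, the second claim follows. ∎

### A.2 Proof of Theorem 1

Write $\varepsilon=\varepsilon_n$. The case $\varepsilon=1$ is trivial, so assume $I(\varepsilon)=1$. The event $n_1+n_2>n$ has exponentially small probability and can be ignored.

Each subcube contains $\asymp Jh^d\gtrsim n^{\kappa-d/(2\gamma+d)}$ strata. Put $\Omega_Q=\mathbb EW_Q$. Proposition 2 and the identity $J(\lambda\vee1)(\lambda\wedge1)=n$ give
$$(\lambda\vee1)\,\Omega_Q\gtrsim I(\varepsilon)/\varepsilon^2=\varepsilon^{-2}.\tag{3}$$

*The total weights concentrate.* The $W_x\in[0,1]$ are independent, so Chernoff's inequality gives $\mathbb P(W_Q<\Omega_Q/2)\le e^{-\Omega_Q/8}$. If $\lambda\varepsilon\le1$, then (3) gives $\Omega_Q\gtrsim1/\varepsilon$. If $\lambda\varepsilon>1$, then $t=1$ and $\Omega_Q\gtrsim Jh^d$. In both cases the probability is $O(\varepsilon^2)$.

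*The regression is well conditioned.* Fix a cube, rescale it to the unit cube, and let $\phi$ be the vector of monomials in Step 4. Polynomials $H$ of this fixed degree satisfy $\|\nabla H\|_\infty\lesssim\|H\|_\infty$. For large $M$, it follows that $|H|\ge\|H\|_\infty/2$ on an entire subcube. Each subcube carries total weight one. Hence the smallest eigenvalue of the weighted Gram matrix is bounded below whenever all $W_Q>0$.

*The error.* On the cube, $\tau$ is within $O(\varepsilon)$ of a polynomial that the regression reproduces. On the event that $W_Q\ge\Omega_Q/2$ for all its subcubes,
$$\sup_{\text{cube}}|\hat\tau-\tau|\lesssim\varepsilon+\sum_Q\frac1{\Omega_Q}\Big|\sum_{x\in Q}W_x\phi(x)\{\zeta_x-\tau(x)\}\Big|.$$
By independence, $W_x^2\le W_x$, Proposition 2 and (3), each summand over $Q$ has second moment
$$\lesssim\Big(\frac{rt}\lambda\Big)^2+\frac1{(\lambda\vee1)\Omega_Q}\lesssim\varepsilon^2.$$
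Off this event, clipping bounds the error by $2$. Averaging over the cubes completes the proof. ∎

### A.3 Three lemmas

The first lemma turns linear independence into exact moment matching.

**Lemma 1.** *Let $\psi(\omega;y,\beta)$ be a finite vector of functions, one of which is the constant $1$. Suppose they are smooth for $\omega$ in a compact box and $(y,\beta)$ near $0$, and linearly independent in $\omega$ at $(y,\beta)=0$. Then there is $y_0\in(0,1/2]$ with the following property. For $|y|,|\beta|\le y_0$, there are probability measures $\Pi_{y,\beta}$ on the box such that $\int\psi(\cdot\,;y,\beta)\,d\Pi_{y,\beta}$ does not depend on $y$. Their densities relative to the uniform law are $1+O(|y|)$.*

*Proof.* Under the uniform law, put $m(y,\beta)=\mathbb E\psi$ and $G(y,\beta)=\mathbb E\psi\psi^\top$. The matrix $G$ has a bounded inverse near $0$. The function
$$1+\psi^\top G^{-1}\{m(0,\beta)-m(y,\beta)\}$$
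is $1+O(|y|)$, so it is positive for small $y$. Its integral against $\psi$ is $m(0,\beta)$. In particular, it integrates to one. ∎

The second lemma supplies the linear independence.

**Lemma 2.** *Let $F(\omega)$ be a rational function whose denominator in lowest terms is $V(\omega)$. Suppose a nonzero polynomial $H(\omega,g)$ satisfies $H(\omega,F(\omega))=0$ on an open set. Then $H$ has positive degree in $g$, and $V$ divides its leading coefficient in $g$.*

*Proof.* Write $F=U/V$ and $H=\sum_{i\le\ell}H_i(\omega)g^i$ with $H_\ell\ne0$. Then $\sum_iH_iU^iV^{\ell-i}=0$ as a polynomial. This forces $\ell\ge1$ and $V\mid H_\ell U^\ell$. Unique factorization gives $V\mid H_\ell$. ∎

The third lemma converts moment differences into a divergence. For $Y\in\{-1,1\}$, a stratum is described by a probability vector $(P_o)$ on the $6k$ possible records. Given $P$, let the record counts be independent Poisson variables with means $2\lambda P_o$. Write $\mathbb Q_\Pi$ for their law when $P$ has prior $\Pi$.

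**Lemma 3.** *For priors $\Pi,\Pi'$, set*
$$P_o^*=\exp(\mathbb E_\Pi\log P_o),\qquad \eta_o=\sqrt{2\lambda/P_o^*}\,(P_o-P_o^*),\qquad\Delta=\mathbb E_{\Pi'}-\mathbb E_\Pi.$$
*Suppose that $P_o\asymp P_o^*$ and $|\eta_o|\lesssim\bar\eta\le1$ under both priors. Then, for every fixed $L$,*
$$\chi^2(\mathbb Q_{\Pi'},\mathbb Q_\Pi)\lesssim\sum_{|\mathbf i|\le L}(\Delta\eta^{\mathbf i})^2+\bar\eta^{\,2L+2},$$
*where $\mathbf i$ ranges over multi-indices.*

*Proof.* Let $\mathbb Q_*$ be the product Poisson law with means $2\lambda P_o^*$. Jensen's inequality gives
$$\mathbb Q_\Pi\ge\exp\Big\{-2\lambda\sum_o(\mathbb E_\Pi P_o-P_o^*)\Big\}\,\mathbb Q_*.$$
The exponent is bounded, because
$$\lambda(\mathbb E_\Pi P_o-P^*_o)=\lambda P_o^*\,\mathbb E_\Pi\Big[\frac{P_o}{P_o^*}-1-\log\frac{P_o}{P_o^*}\Big]\lesssim\bar\eta^2.$$
Thus $\chi^2\lesssim\sum(\mathbb Q_{\Pi'}-\mathbb Q_\Pi)^2/\mathbb Q_*$. For two fixed probability vectors, the Poisson laws satisfy $\sum\mathbb Q_P\mathbb Q_{P'}/\mathbb Q_*=e^{\langle\eta,\eta'\rangle}$. Expanding this exponential gives
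$$\sum\frac{(\mathbb Q_{\Pi'}-\mathbb Q_\Pi)^2}{\mathbb Q_*}=\sum_{\mathbf i}\frac{(\Delta\eta^{\mathbf i})^2}{\mathbf i!}.$$
The terms with $|\mathbf i|>L$ sum to $O(\bar\eta^{2L+2})$. ∎

### A.4 Two families of priors for one stratum

Call the cells $(0,1)$ and $(1,1)$ *common*. The other $2k-2$ cells form the set $\mathcal C$ of *rare* cells. For $j=(a,s)$, put $a_j=a$ and $e_j=2a-1$. Outcomes take the values $\pm1$, and $L$ is a fixed integer.

Every observed law below is compatible with Assumption 1(a). Indeed, given $X$, generate $A$, $(S(0),Y(0))$ and $(S(1),Y(1))$ independently, and then draw $R$ from $\rho(X,A,S)$.

#### Construction I: $\lambda\gtrsim1$

Let $\delta>0$ satisfy $\lambda\delta\to0$. Take $\pi=1/2$, $\bar\mu=0$ and $\bar\rho=1/2$. Let
$$\omega=(f_j,u_j,z_j)_{j\in\mathcal C},\qquad f_j\in[1,2],\quad u_j,z_j\in[0,1],$$
and define
$$F_\beta(\omega)=\sum_{j\in\mathcal C}\frac{e_ju_jz_j}{f_j+\beta u_j},\qquad g=y+F_\beta(\omega).$$

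*Moment matching.* Let $\psi$ consist of the monomials in $(\omega,g)$ of degree at most $L$ that are not divisible by $g\prod_{\mathcal C}f_j$. The denominator of $F_0$ is $\prod_{\mathcal C}f_j$. By Lemma 2, every nonzero polynomial relation at $y=\beta=0$ contains a monomial divisible by $g\prod_{\mathcal C}f_j$. So the components of $\psi$ are linearly independent there, and Lemma 1 provides $y_0$ and the priors $\Pi_{y,\beta}$.

*The stratum law.* Put $\alpha=r_\mu/2$, $\beta=y_0r_\rho$ and $\sigma=\delta\alpha\beta$. In the rare cells, set
$$p_j=\delta f_j,\qquad\rho_j=\frac{f_j+\beta u_j}{2f_j},\qquad\mu_j=\frac{\alpha z_j}{f_j+\beta u_j}.$$
The common cell of arm $a$ receives the remaining probability. It has $\rho_{(a,1)}=1/2$ and
$$p_{(a,1)}\mu_{(a,1)}=a\sigma g-\delta\alpha\sum_{j\in\mathcal C:\,a_j=a}z_j.$$
Since $\delta\to0$, positivity and the pilot bounds hold for large $n$, and all surrogate probabilities are at least $\delta$. In a rare cell,
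$$p_j\mu_j=\delta\alpha z_j-\sigma\frac{u_jz_j}{f_j+\beta u_j}.$$
Hence $\tau=\sigma(g-F_\beta)=\sigma y$ for every $\omega$. This covers all effects with $|\tau|\le y_0\sigma$, and $y_0\sigma\asymp\delta r$.

*The divergence.* The rare records have probabilities $\delta(f_j-\beta u_j)/4$ and $\delta(f_j+\beta u_j\pm\alpha z_j)/8$, all of order $\delta$. The common records have probabilities of order one. These are affine in $(\omega,g)$, with coefficients $O(\delta)$ on $\omega$ and $O(\sigma)$ on $g$.

Apply Lemma 3 to the priors at $0$ and $y$. Each $\eta_o$ is affine in $(\omega,g)$. All its coefficients, including the intercept, are $O(\sqrt{\lambda\delta})$, and its coefficient on $g$ is $O(\sqrt\lambda\,\sigma)$.

When $|\mathbf i|\le L$, only monomials divisible by $g\prod_{\mathcal C}f_j$ contribute to $\Delta\eta^{\mathbf i}$. Their coefficients are $O(\sqrt\lambda\,\sigma(\lambda\delta)^{k-1})$, and their expectations change by $O(|y|)$. Therefore
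$$\chi^2\lesssim\lambda\tau^2(\lambda\delta)^{2k-2}+(\lambda\delta)^{L+1}.\tag{4}$$

#### Construction II: no pilots

Let $\omega=(q,v_0,v_1,b,(u_j,z_j)_{j\in\mathcal C})$, with
$$q,u_j\in[0.4,0.6],\qquad v_0,v_1\in[0.2,0.3],\qquad b,z_j\in[0,0.1].$$
Put $q_1=q$ and $q_0=1-q$, and define
$$F(\omega)=\sum_{j\in\mathcal C}\frac{e_j}{q_{a_j}}\Big(\frac{z_j}{u_j}-b\Big),\qquad g=\frac{y-F(\omega)}{1-(k-1)\delta/q}.$$

*The stratum law.* Take $\pi=q$. Each rare cell has joint probability $\mathbb P(A=a,S=s)=\delta$, with $\rho_j=u_j$ and $\mu_j=z_j/u_j$. In the common cells, set
$$\mathbb P(A=a,S=1,R=1)=v_a,\qquad\mu_{(0,1)}=b,\qquad\mu_{(1,1)}=b+\delta g.$$
For $|y|\le1$ and small $\delta$, Assumption 1 holds and all surrogate probabilities are at least $\delta$. Direct substitution gives
$$\tau=\delta\big[\{1-(k-1)\delta/q\}g+F\big]=\delta y.$$

The rare records have probabilities $\delta(1-u_j)$ and $\delta(u_j\pm z_j)/2$, all of order $\delta$. The common records have probabilities of order one, which are affine in
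$$q,\quad v_0,\quad v_1,\quad w_0=v_0b,\quad w_1=v_1(b+\delta g).$$
Call these five quantities the *common variables*, and call $(u_j,z_j)_{j\in\mathcal C}$ the *rare variables*.

*Moment matching.* Let $\psi$ consist of the following functions, each built from a monomial of degree at most $2L$:

1. the monomials in $(\omega,g)$ that are divisible by $v_0$ but not by $gq^2\prod_{\mathcal C}u_j$;
2. the monomials in $\omega$ that do not contain $v_0$, with $b$ replaced by $b+\delta g$.

At $y=\delta=0$, these are distinct monomials evaluated at $g=-F$, and none is divisible by $gq^2\prod_{\mathcal C}u_j$. Since $k\ge2$, the denominator of $F$ is $q(1-q)\prod_{\mathcal C}u_j$. Every nonzero multiple of this polynomial contains a monomial divisible by $q^2\prod_{\mathcal C}u_j$. Lemma 2 therefore gives linear independence. Lemma 1, with $\delta$ in place of $\beta$, provides priors for $|y|\le y_0$ and $\delta\le\delta_0$, where $y_0,\delta_0\in(0,1)$ depend only on $k$ and $L$.

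**Claim.** *Consider a monomial of degree at most $L$ in the common and rare variables. Its expectation is the same at $y$ and at $0$, unless it has degree at least $4$ in the common variables and at least $2k-2$ in the rare variables. In that case the difference is $O(|\tau|)$.*

*Proof.* If the monomial contains neither $v_0$ nor $w_0$, it is a function of the second type and is matched. Otherwise, expand the power of $b+\delta g$. Every resulting term is a multiple of a function of the first type, except those divisible by $gq^2\prod_{\mathcal C}u_j$. Such a term requires the original monomial to contain $w_1q^2\prod_{\mathcal C}u_j$, as well as $v_0$ or $w_0$. It also carries a factor $\delta$, so its expectation changes by $O(\delta|y|)=O(|\tau|)$. ∎

*The divergence.* Suppose $\lambda\le1$. For a common record, $\eta_o$ is affine in the common variables with coefficients $O(\sqrt\lambda)$. For a rare record, it is affine in the rare variables with coefficients $O(\sqrt{\lambda\delta})$. The claim and Lemma 3 give
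$$\chi^2\lesssim\lambda^4\tau^2(\lambda\delta)^{2k-2}+\lambda^{L+1}.\tag{5}$$

### A.5 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, take $X$ uniform and write $\varepsilon=\varepsilon_n$.

We may use a $\mathrm{Poisson}(2n)$ sample size. Such a sample contains $n$ subjects except with exponentially small probability, and estimators can be clipped to $[-1,1]$. The strata are then independent, and their record counts are sufficient.

Take $h$ as in Theorem 1. On each cube of side $h$, let $\tau$ be either zero or a smooth bump of height $c_1\varepsilon$ supported in that cube. For a small constant $c_1$, all these functions lie in the Hölder ball. For $\gamma=\infty$, use the two constants $0$ and $c_1\varepsilon$. Given $\tau$, draw the stratum laws independently from priors under which the effect equals $\tau(x)$ exactly.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R_n\gtrsim\varepsilon$ if the $\chi^2$ divergence between hypotheses differing on one cube is $O(1)$. By independence, it suffices to show that
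$$\sum_{x\in\text{cube}}\log(1+\chi_x^2)=O(1),\tag{6}$$
where $\chi^2_x$ is the divergence in stratum $x$. The cube contains $\asymp Jh^d$ strata.

Under Assumption 2, $\varepsilon$ is of the order of a power of $n$. Hence so is $\lambda(\underline p+\varepsilon/r)$, and the following three cases are exhaustive.

*Case 1: $\kappa\le1$ and $\lambda(\underline p+\varepsilon/r)\gtrsim1$.* Here $I(\varepsilon)\le1$ implies $nh^d\varepsilon^2\lesssim1$. Let $\bar\mu$ equal $1$ at $s=1$, $-1$ at $s=2$, and $0$ otherwise. Take $Y=\bar\mu(S)$, $\pi=\rho=\bar\rho=1/2$, and
$$p(s\mid x,a)=1/k+a\,\tau(x)\bar\mu(s)/2.$$
This law has CATE $\tau$ and belongs to the model. The Poisson identity in the proof of Lemma 3 gives $\log(1+\chi_x^2)\lesssim\lambda\tau(x)^2$, and (6) follows.

*Case 2: $\kappa\le1$ and $\lambda(\underline p+\varepsilon/r)$ tends to zero polynomially.* Use Construction I with $\delta=\underline p+\varepsilon/r$. It covers the required effects, since $\delta r\ge\varepsilon$ and $c_1$ is small. By (4), the sum in (6) is
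$$\lesssim nh^d\varepsilon^2(\lambda\delta)^{2k-2}+J(\lambda\delta)^{L+1}\lesssim I(\varepsilon)+o(1)$$
for a sufficiently large fixed $L$.

*Case 3: $\kappa>1$ and $r=1$.* Choose $L$ so that $J\lambda^{L+1}\to0$. By Assumption 2(c), $\underline p\le\delta_0/2$. Use Construction II with $\delta=\underline p+\delta_0\varepsilon/2$, which again covers the required effects. By (5), the sum in (6) is
$$\lesssim nh^d\varepsilon^2\lambda^3(\lambda\delta)^{2k-2}+J\lambda^{L+1}\lesssim I(\varepsilon)+o(1).$$

Since $I(\varepsilon)\le1$, (6) holds in every case. Cases 1 and 2 use $\pi=1/2$, which proves the last assertion. ∎

### A.6 Proof of Proposition 1

*Necessity.* Use Construction II with $L=2k+1$ and $\delta=\delta_0$, and let the unrecorded covariate be $\omega$. For $m\le2k+1$, the conditional probability of any $m$ records is a polynomial of degree at most $2k+1$ in the common and rare variables. By the claim, its expectation is the same at $y=0$ and $y=y_0$. The two group laws coincide, while their constant effects are $0$ and $\delta_0y_0$.

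*Sufficiency.* It is enough to take $m=2k+2$. Use the first $2k$ members as donors, and define $\hat\mu$ and the number $D$ of empty cells as in Algorithm 1, with $\bar\mu=0$. Let $D_*$ be the smallest value that $D$ takes with positive probability. It is determined by the observed law.

Let $Z(X)$ be the number of cells with conditional probability zero. We always have $D\ge Z(X)$. Also, $\mathbb P(D=Z(X)\mid X)>0$, because $2k$ donors can supply a label in every cell of positive probability. Hence $Z(X)\ge D_*$ almost surely. On the event $D=D_*$, every cell of positive probability therefore has a labeled donor.

Given $X$ and the donors' values of $(A,S,R)$, each nonempty cell mean is unbiased for $\mu$. The last two members are conditionally independent of the donors. Consequently,
$$\tau_0=\mathbb E\big[\hat\mu(1,S_{2k+1})-\hat\mu(0,S_{2k+2})\ \big|\ D=D_*,\ A_{2k+1}=1,\ A_{2k+2}=0\big].$$
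The conditioning event has positive probability, and the right side depends only on the observed law. ∎
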